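# The Price of Sharing a Batch in Local Constrained Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Local constrained Bayesian optimization estimates the gradients of $m$ black-box functions from one common batch of queries. Since each function has its own lengthscales, a batch that suits one may be useless for another. We ask how much larger the common batch must be to match, up to a constant factor, the worst gradient variance left by $m$ dedicated batches of size $b$. We assume independent Gaussian process priors with known radial kernels on $\mathbb R^d$, a common noise level, a bounded signal-to-noise ratio, and unrestricted query locations.

When lengthscales are aligned with the coordinate axes and $b\gtrsim\log d\,\log^2m$, the overhead is at most polylogarithmic. For Matérn kernels with $\nu>1$, its worst-case value is $\Theta(\min\{m,\log d,\log b\})$. For RBF kernels of equal variance it is $O(\log b)$. The logarithmic bounds are attained by a random batch that depends on the lengthscales through a single scalar. Alignment is essential: for every $2\le m\le d$, there are $m$ RBF kernels with rotated axes whose overhead at $b=m^2$ is $\Omega(m/\log^3m)$.

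## 1. Introduction

Local Bayesian optimization (LBO) handles high-dimensional black-box problems by learning the gradient at the current iterate and then taking a descent step (Müller et al., 2021). Its convergence rate is governed by an *error function*, the smallest posterior gradient variance that $b$ queries can achieve (Wu et al., 2023).

Jing et al. (2026) extended this approach to unknown constraints. Their method, LCBO, models the objective and each constraint by a separate Gaussian process (GP). It evaluates all of them on the same batch, chosen to minimize the largest of their gradient variances. Its convergence bound, however, is stated through the error function of a single kernel. This does not describe what happens when the models disagree. A stress limit may vary quickly in a few design variables, while a cost varies slowly in all of them. A step long enough to reveal the slope of the cost then carries no information about the slope of the stress.

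Splitting the batch into $m$ parts always works, at an $m$-fold cost. We ask when this cost can be avoided. Our contributions are as follows; the assumptions are listed in Section 5.1.

- We construct a random batch that serves all models with automatic relevance determination (ARD) lengthscales at once. Its overhead is polylogarithmic, and $m$ enters its size only through an additive term proportional to $\log^2m$.
- For ARD Matérn kernels we prove a matching lower bound. This determines the worst-case overhead up to constants once the budget exceeds that additive term.
- We show that RBF kernels with rotated axes can make splitting the batch optimal up to logarithmic factors.

Formally, let $g_1,\dots,g_m$ be the objective and the constraints, so that $m$ counts all models. A query at $z\in\mathbb R^d$ returns $g_i(z)+\varepsilon_i$ for every $i$, with independent $\mathcal N(0,\sigma^2)$ noise. We place the current iterate at the origin. For a batch $Z$, the acquisition function of LCBO is

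$$\max_{i\le m}\alpha_i(Z),\qquad \alpha_i(Z)=\operatorname{tr}\operatorname{Cov}\big(\nabla g_i(0)\mid\text{observations on }Z\big). \tag{1}$$

**Remark 1.1.** As in the error functions of Wu et al. and Jing et al., $Z$ ranges over all of $\mathbb R^d$ and earlier data are omitted. Earlier data only lower (1), so our upper bounds hold at every iteration of LCBO when its batch is unrestricted.

## 2. Related Work

**Local Bayesian optimization.** The trace criterion is due to Müller et al. (2021). Wu et al. (2023) used central differences to bound the error function by $O(\sigma d^{3/2}b^{-1/2})$ for isotropic RBF and Matérn-5/2 kernels. Nguyen et al. (2022) and Fan et al. (2024) proposed other local strategies for a single function. The closest work is Jing et al. (2026), which introduced (1). We know of no earlier comparison between the minimum of (1) and the individual optima, beyond splitting the batch.

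**Designs for several models.** Maximin designs are classical in parametric regression (Dette, 1997; Braess & Dette, 2007). Chen et al. (2026) study when correlated GP outputs observed at different sites benefit from joint modeling. Our outputs are independent and share only their sites.

**Randomized gradient estimation and sketching.** Our construction uses several known ideas:

- simultaneous perturbation (Spall, 1992), and its use for sparse gradients (Wang et al., 2018);
- a random step length that cancels bias (Polyak & Tsybakov, 1990), which we take from the interpolation formula of Riesz (1914);
- subsampling at geometric rates (Indyk & Woodruff, 2005);
- Cauchy tails, as in $\ell_1$ sketching (Indyk, 2006) and smoothed gradient methods (Styblinski & Tang, 1990);
- reweighting random points, as in kernel quadrature (Hayakawa et al., 2022).

The gap we find between aligned and rotated kernels parallels the gap between sketching the $\ell_1$ norm and the trace norm (Andoni et al., 2015).

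## 3. Preliminaries

### 3.1 Gaussian Process Models

We consider stationary kernels

$$k(x,x')=\int_{[0,\infty)}e^{-\lambda\|A(x-x')\|^2/2}\,\mu(d\lambda),\qquad 0<\int\lambda\,d\mu<\infty, \tag{2}$$

where $\mu$ is a finite measure and $A\ne0$ is positive semidefinite. By Schoenberg (1938), this covers every nonconstant, mean-square differentiable radial profile that is valid in all dimensions. The eigenvalues $\theta_1,\dots,\theta_d\ge0$ of $A$ are the inverse lengthscales. The kernel is *ARD* if $A$ is diagonal.

For the RBF kernel, $\mu$ is a point mass at $1$. For the Matérn kernel of smoothness $\nu>1$, $\mu$ has density proportional to $\lambda^{-\nu-1}e^{-\nu/\lambda}$. In that case we write

$$\gamma=1-\frac1\nu,\qquad q=\frac{2\nu}{2\nu-1},\qquad\text{so that}\quad \frac2q=1+\gamma.$$

Dividing all observations by $\sigma$ rescales every $\alpha_i$ equally, so **we set $\sigma=1$**.

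### 3.2 Notations and Definitions

We write $\|\cdot\|$ for the Euclidean norm and $e_j$ for the coordinate vectors. Constants $c,C>0$ depend only on their subscripts and may change between lines. Logarithms inside $O$, $\Omega$ and $\Theta$ are taken to be at least $1$.

**Definition 3.1 (Error functions and price).** Let

$$E_i(b)=\inf_{Z\in\mathbb R^{b\times d}}\alpha_i(Z),\qquad E^{\rm sh}(N)=\inf_{Z\in\mathbb R^{N\times d}}\max_i\alpha_i(Z).$$

For a tolerance $\kappa\ge1$, the *price of sharing* is

$$P_\kappa(b)=\min\big\{N/b:\ N\ge b,\ E^{\rm sh}(N)\le\kappa\max_iE_i(b)\big\}.$$

Concatenating dedicated batches gives $P_\kappa(b)\le m$.

**Definition 3.2 (Bandwidths).** For a kernel (2), let $R(r)=\int_{\lambda\ge r^{-2}}\lambda\,d\mu$. This is the gradient variance carried by scales finer than $r$, per unit $\theta_j^2$. For $\tau>0$, set

$$r_j=\sup\{r>0:\theta_j\,rR(r)\le\tau\},\qquad \Omega_j=\theta_j/r_j,\qquad \Omega(\tau)=\sum_j\Omega_j,$$

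with $\Omega_j=0$ if $\theta_j=0$.

The map $r\mapsto rR(r)$ is strictly increasing where it is positive. Hence $\Omega(\tau)$ is positive, continuous and nonincreasing. Let $\tau_b$ be the unique solution of $\Omega(\tau)=b\tau$, and define $\Phi(b)=b\tau_b^2$. For model $i$ we write $\Phi_i$.

## 4. Proposed Algorithm

Let $S\ge1$ bound the prior variances, and put $n=Sb$. The batch is built from the $J=1+\lfloor\log_2\min\{d,n\}\rfloor$ *levels*

$$\mathcal P=\{1,2^{-1},\dots,2^{-(J-1)}\}.$$

At level $p$, each coordinate moves with probability $p/2$, by a step inversely proportional to $p$. The whole displacement is then multiplied by a random number $t$ with law

$$\Pr\{t=v\}=v^{-2},\qquad v\in\{\pm\tfrac\pi2,\pm\tfrac{3\pi}2,\pm\tfrac{5\pi}2,\dots\}. \tag{3}$$

> **Algorithm 1: Multiscale sparse batch**
>
> **Input:** scale $T$, damping $L\ge1$, number of rounds $M$, and a grouping $\mathcal G$ of the levels. The grouping is either *separate*, $\mathcal G=\{\{p\}:p\in\mathcal P\}$, or *superposed*, $\mathcal G=\{\mathcal P\}$.
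>
> 1. Set $h_p=1/(pT\sqrt L)$ for $p\in\mathcal P$.
> 2. For each of the $M$ rounds and each $G\in\mathcal G$, independently:
>    - For $l\le d$ and $p\in G$, draw $\zeta_{l,p}\in\{0,\pm1\}$, with probability $p/4$ for each sign.
>    - Draw $t$ from (3).
>    - Add the point $t\sum_{p\in G}\sum_lh_p\zeta_{l,p}e_l$ to the batch.
>
> **Output:** a batch $Z$ of size $M|\mathcal G|$.

Each model learns coordinate $j$ from the level with $p\approx\Omega_j/T$. If its bandwidths sum to at most $T$, it has only $O(1/p)$ faster coordinates, and with constant probability none of them moves. Many slower coordinates may move, but their combined displacement is harmless. Thus one query is useful to a constant fraction of the models that need its level, whichever coordinates they depend on.

**Remark 4.1.** In the superposed mode, a coordinate has a jump of size at least $h$ with probability of order $1/(hT\sqrt L)$, for $h$ in the range of the $h_p$. This is a truncated Cauchy tail.

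## 5. Theoretical Analysis

### 5.1 Assumptions

**Assumption 5.1 (Prior).** The $g_i$ are independent zero-mean GPs with known kernels of the form (2). Both $\mu$ and $A$ may depend on $i$.

**Assumption 5.2 (Noise).** The noise variance is the same for all models and is normalized to $1$. Every prior variance $k_i(0,0)$ is at most $S$, where $S\ge1$.

**Assumption 5.3 (Alignment).** Every kernel is ARD.

### 5.2 Main Results

All proofs are in Appendix A. We first estimate the error of a dedicated batch.

**Proposition 5.4.** Under Assumptions 5.1 and 5.2, each model satisfies

$$\tfrac12\Phi(b)\le E(b)\le CS\log(eSb)\,\Phi(b).$$

For a Matérn kernel, $E(b)\le C_\nu S\,\Phi(b)$ and $\Phi(b)\le C_{\nu,S}\|\theta\|_q^2\,b^{-\gamma}$. For an RBF kernel, $\Phi(b)\le\|\theta\|_1^2/b$.

**Theorem 5.5 (Aligned models can share a batch).** Suppose Assumptions 5.1–5.3 hold. Fix $\delta\in(0,1)$ and put $s=\log(4m/\delta)$. Run Algorithm 1 with

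$$T=\max_i\sqrt{b\,\Phi_i(b)},\qquad M=\big\lceil Ln+|\mathcal G|s^2\big\rceil,$$

in one of the following cases.

| Case | Kernels | Grouping | $L$ |
|---|---|---|---|
| (a) | any of the form (2) | separate | $24\log(en)$ |
| (b) | Matérn, smoothness in $(1,\nu]$ | separate | $1$ |
| (c) | RBF, all of variance $S$ | superposed | $24\log(en)$ |

Then, with probability at least $1-\delta$,

$$\max_i\alpha_i(Z)\le\kappa_0\max_i\Phi_i(b)\le2\kappa_0\max_iE_i(b).$$

The constant $\kappa_0$ is absolute in cases (a) and (c), and depends only on $\nu$ in case (b).

In particular, if $b\ge J\log^2(8m)$ and $\kappa\ge2\kappa_0$, then $P_\kappa(b)$ is at most $CSJ\log(en)$, $CSJ$ and $CS\log(en)$ in cases (a), (b) and (c), respectively.

**Corollary 5.6.** Suppose Assumptions 5.1–5.3 hold. For Matérn-$\nu$ kernels and $N\ge C_S\log^2(2d)\log^2(2m)$,

$$E^{\rm sh}(N)\le C_{\nu,S}\max_i\|\theta^{(i)}\|_q^2\Big(\frac{\log(2d)}N\Big)^{1-1/\nu}.$$

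For RBF kernels of variance $S$ and $N\ge C_S\log^2(2m)$,

$$E^{\rm sh}(N)\le C_S\max_i\|\theta^{(i)}\|_1^2\,\frac{\log(eN)}N.$$

**Remark 5.7.** Suppose each of $m$ such RBF models depends, with unit lengthscale, on its own set of $w$ variables. The sets may overlap arbitrarily. The minimum of (1) is then $O(w^2\log N/N)$, with no dependence on $d$ or $m$ in the rate. Splitting the batch would multiply this bound by $m$.

The logarithm in case (b) cannot be removed.

**Theorem 5.8 (Matérn lower bound).** Fix $\nu>1$ and $S\ge1$. Let $b\ge4$ and

$$m_0=\min\big\{m,\ \lfloor\log_2(d+1)\rfloor,\ \lfloor\tfrac12\log_2b\rfloor\big\}.$$

There are $m$ ARD Matérn-$\nu$ kernels of variance $S$ such that, for every $N\ge b$,

$$E^{\rm sh}(N)\ge c_{\nu,S}\,(m_0b/N)^{\gamma}\max_iE_i(b).$$

Hence, for fixed $\nu$, $S$ and $\kappa\ge2\kappa_0$, and for $b\ge\max\{4,J\log^2(8m)\}$, the worst-case price over ARD Matérn-$\nu$ families satisfying Assumptions 5.1 and 5.2 is

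$$\Theta\big(\min\{m,\log d,\log b\}\big).$$

Without Assumption 5.3, the price can be exponentially larger.

**Theorem 5.9 (Rotated models).** Let $2\le m\le d$ and $S\ge1$. There are $m$ RBF kernels of variance $S$, with general matrices $A_i$, such that for all $N\ge b\ge m^2$,

$$E^{\rm sh}(N)\ge\frac{c_S\,m}{\log^2m\,\log b}\cdot\frac bN\,\max_iE_i(b).$$

At $b=m^2$ and fixed $\kappa$, their price is therefore $\Omega(m/\log^3m)$. For aligned RBF kernels with the same $m$, $d$, $b$ and $S$, it is $O(\log m)$ once $\kappa\ge2\kappa_0$, by case (c).

**Remark 5.10.** The posterior covariance depends only on the query locations. Both lower bounds therefore also hold for sequentially chosen queries.

## 6. Conclusion

The cost of the min–max acquisition in LCBO depends on whether the models agree on their axes. Under our assumptions, aligned models can share a batch at polylogarithmic overhead, however much their lengthscales differ. Rotated models may need almost disjoint batches.

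Three questions remain open. We do not know whether the logarithm is necessary for ARD RBF kernels. Our overhead grows linearly with the signal-to-noise bound $S$, which may not be needed. Finally, our batches may leave a bounded search domain, and restricting them could change the price.

## A. Proofs

Throughout, $\alpha(Z)$ is the least mean squared error of any linear estimator of $\nabla g(0)$. It is invariant under a joint rotation of $A$ and $Z$. So when treating one model we take $A=\operatorname{diag}(\theta)$.

### A.1 Auxiliary Lemmas

Since $R$ is right-continuous, Definition 3.2 gives, for $\theta_j>0$,

$$\theta_j^2R(r_j-)\le\tau\Omega_j\le\theta_j^2R(r_j). \tag{4}$$

We also have

$$\Omega_l<\Omega_j\quad\Longrightarrow\quad\theta_l^2\le r_j^2\,\Omega_l\Omega_j. \tag{5}$$

To see this, assume $\theta_l>0$. The radius $r_j$ is nonincreasing in $\theta_j$, so $\Omega_j$ is increasing in $\theta_j$. Thus $\theta_l<\theta_j$ and $r_l\ge r_j$. If $r_l>r_j$, then (4) gives

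$$\theta_lr_lR(r_j)\le\theta_lr_lR(r_l-)\le\tau\le\theta_jr_jR(r_j).$$

So $\theta_lr_l\le\theta_jr_j$, which also holds when $r_l=r_j$. Multiplying by $\Omega_l$ gives (5).

For a Matérn kernel, $R$ is continuous, and the density of $\mu$ gives

$$R(2r)\le4^{\nu-1}R(r),\qquad R(r)\le C_{\nu,S}\,r^{2\nu-2}. \tag{6}$$

If its variance equals $S$, then also $R(r)\ge c_{\nu,S}\,r^{2\nu-2}$ for $r\le1$.

**Lemma A.1 (Information bound).** Let $\theta_j>0$ and $R(r)>0$. For every batch $Z$, the posterior variance $v_j$ of $\partial_jg(0)$ satisfies

$$v_j\ge\Big[\frac1{\theta_j^2R(r)}+\sum_{z\in Z}z_j^2\,e^{-\|Az\|^2/r^2}\Big]^{-1}.$$

*Proof.* Write $g$ as a sum of two independent GPs by splitting $\mu$ at $r^{-2}$. Let $\tilde g$ be the part with $\lambda\ge r^{-2}$, and put $\eta=\theta_j^{-1}\partial_j\tilde g(0)$. Then $\operatorname{Var}\eta=R(r)$ and $\operatorname{Cov}(\partial_jg(0),\eta)=\theta_jR(r)$. Moreover,

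$$\phi(z):=\operatorname{Cov}(g(z),\eta)=\theta_jz_j\int_{\lambda\ge r^{-2}}\lambda e^{-\lambda\|Az\|^2/2}\,d\mu,$$

so $\phi(z)^2\le\theta_j^2R(r)^2z_j^2e^{-\|Az\|^2/r^2}$.

Let $\varepsilon_z$ be the noise in the query $z$. The variable $U=\eta-\sum_z\phi(z)\varepsilon_z$ is uncorrelated with every observation. By the Cauchy–Schwarz inequality,

$$v_j\ge\frac{\operatorname{Cov}(\partial_jg(0),U)^2}{\operatorname{Var}U}=\frac{\theta_j^2R(r)^2}{R(r)+\sum_z\phi(z)^2}.\qquad\square$$

**Lemma A.2 (Bias of a probe).** Let $\epsilon$ be a uniform sign, $t$ have law (3), and $z'$ be a random vector, all independent of each other and of $g$. Suppose $\theta_j>0$, $0<\theta_jh\le r_j/\sqrt L$ and $\|Az'\|^2\le2r_j^2/L$. Define

$$D_j=\mathbb E_{\epsilon,t,z'}\big[h^{-1}\epsilon\,\sin t\;g\big(t(\epsilon he_j+z')\big)\big].$$

Then

$$\mathbb E\big(D_j-\partial_jg(0)\big)^2\le\beta_j:=10\,\theta_j^2\int\lambda\,e^{-L/(24\lambda r_j^2)}\,d\mu.$$

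Moreover, suppose $\Omega(\tau)\le T=b\tau$. Then $\sum_j\beta_j\le20\tau T$ if $L=24\log(en)$. For a Matérn kernel of smoothness at most $\nu$, $\sum_j\beta_j\le C_\nu\tau T$ if $L=1$.

*Proof.* By (3), $\mathbb E[\sin t\,e^{\mathrm itu}]=\mathrm i\chi(u)$, where

$$\chi(u)=\frac8{\pi^2}\sum_{a\ge0}\frac{(-1)^a\sin\big((2a+1)\pi u/2\big)}{(2a+1)^2}.$$

This is the triangle wave of period $4$. It is $1$-Lipschitz and equals $u$ on $[-1,1]$.

Applied to the plane wave $e^{\mathrm i\omega\cdot x}$, the functional $D_j$ gives

$$\frac{\mathrm i}{2h}\,\mathbb E\big[\chi(u+h\omega_j)-\chi(u-h\omega_j)\big],\qquad u=\omega\cdot z'.$$

This differs from $\mathrm i\omega_j$ by at most $2|\omega_j|\Pr\{|u|+h|\omega_j|>1\}$. The mean squared error is therefore at most the integral of $4\omega_j^2\Pr\{|u|+h|\omega_j|>1\}$ against the spectral measure.

The spectral measure is the image of $\mu\otimes\mathcal N(0,I)$ under $\omega=\sqrt\lambda A\xi$. Fix $\lambda>0$ and $z'$. Then $u=\sqrt\lambda\|Az'\|\xi'$ for a standard normal $\xi'$. Put $y^2=L/(6\lambda r_j^2)$. Since $1+\sqrt2<\sqrt6$, the event $|u|+h|\omega_j|>1$ forces $\max\{|\xi_j|,|\xi'|\}>y$. This has probability at most $2e^{-y^2/2}$. By Cauchy–Schwarz, the expectation of $\xi_j^2$ over the event is at most $\sqrt6\,e^{-y^2/4}$. As $4\sqrt6<10$, the first claim follows.

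Splitting the integral at $\lambda=r_j^{-2}$ and using (4) gives

$$\beta_j\le10\big(\tau\Omega_j+S\Omega_j^2e^{-L/24}\big).$$

Summing over $j$ and using $ST^2/n=\tau T$ proves the second claim.

For the Matérn case, split $\lambda$ into the ranges $[4^{-a-1}r_j^{-2},4^{-a}r_j^{-2})$. By (6), (4) and continuity of $R$,

$$\beta_j\le10\,\theta_j^2\Big(R(r_j)+\sum_{a\ge0}e^{-4^a/24}R(2^{a+1}r_j)\Big)\le C_\nu\tau\Omega_j.\qquad\square$$

The next lemma is what makes the dependence on $m$ additive. Its proof uses the localization argument of Bartlett et al. (2005).

**Lemma A.3 (Reweighting).** Let $X,X_1,\dots,X_M$ be i.i.d. in a separable Hilbert space, with $\|X\|\le B$ and $\mathbb E\|X\|^2\le V$. With probability at least $1-e^{-s}$, there are weights $a_\ell\in[0,2/M]$ such that

$$\Big\|\mathbb EX-\sum_\ell a_\ell X_\ell\Big\|\le\Delta:=16\Big(\sqrt{V/M}+Bs/M\Big).$$

*Proof.* For $\|u\|\le1$, let $f_u(x)=\max\{\langle u,x\rangle,0\}$. Write $\mathsf P$ and $\mathsf P_M$ for the true and empirical means. The set of attainable sums is compact and convex, with support function $2\mathsf P_Mf_u$. Its distance from $\mathbb EX$ is therefore at most $\sup_u(\mathsf Pf_u-2\mathsf P_Mf_u)$.

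Let

$$Y=\sup\{\mathsf Pf_u-\mathsf P_Mf_u:\ \|u\|\le1,\ \mathsf Pf_u\le\Delta\}.$$

Symmetrization and contraction give $\mathbb EY\le2\sqrt{V/M}$. We use the following consequence of Bousquet (2002). For a separable class of $[0,B]$-valued functions with variances at most $v$, with probability at least $1-e^{-s}$,

$$Y\le2\mathbb EY+\sqrt{2vs/M}+\frac{4Bs}{3M}.$$

Here $v\le B\Delta$, and $\sqrt{2B\Delta s/M}\le\Delta/4+2Bs/M$. Hence $Y\le\Delta/2$.

If $\mathsf Pf_u\le\Delta$, then clearly $\mathsf Pf_u-2\mathsf P_Mf_u\le\Delta$. Otherwise, shrink $u$ until $\mathsf Pf_u=\Delta$. Then $\mathsf P_Mf_u\ge\mathsf Pf_u/2$, and by homogeneity this holds for the original $u$ too. $\square$

### A.2 Proof of Proposition 5.4

Take $\tau=\tau_b$ and $T=\Omega(\tau)=b\tau$, so that $\Phi(b)=\tau T=T^2/b$. Sums run over $j$ with $\theta_j>0$.

*Lower bound.* Given $Z$, let $n_j=\sum_z(Az)_j^2/\|Az\|^2$, omitting points with $Az=0$. Then $\sum_jn_j\le b$. Apply Lemma A.1 at $r=r_j$, and use (4) and $xe^{-x}\le1$:

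$$v_j\ge\Big[\frac1{\tau\Omega_j}+\frac{n_j}{\Omega_j^2}\Big]^{-1}=\frac{\tau\Omega_j^2}{\Omega_j+\tau n_j}.$$

By Cauchy–Schwarz, $\sum_jv_j\ge\tau T^2/(T+\tau b)=\Phi(b)/2$.

*Upper bound.* Draw $j$ with probability $\Omega_j/T$, and draw $\epsilon$ and $t$ as in Lemma A.2. Query $t\epsilon e_j/(\Omega_j\sqrt L)$, and multiply the observation by the vector $T\sqrt L\,\epsilon\sin t\,e_j$. Averaged over these draws and the noise, the result is $(D_j)_j$ with $z'=0$.

The mean of $b$ independent such terms has expected squared error at most $(S+1)LT^2/b+\sum_j\beta_j$. Some realization of the batch does at least this well. Lemma A.2 now gives both upper bounds on $E(b)$.

*Explicit bounds.* For an RBF kernel, $r_j\ge1$, so $T\le\|\theta\|_1$. For a Matérn kernel, (4) and (6) give $\tau\le C_{\nu,S}\,\theta_jr_j^{2\nu-1}$, that is, $\Omega_j\le C_{\nu,S}\,\theta_j^q\tau^{1-q}$. Summing over $j$ yields $b\tau^q\le C_{\nu,S}\|\theta\|_q^q$. Hence $\Phi(b)\le C_{\nu,S}\|\theta\|_q^2\,b^{1-2/q}$, and $1-2/q=-\gamma$. $\square$

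### A.3 Proof of Theorem 5.5

Put $\tau=T/b$, the largest of the models' values $\tau_b$. Every model satisfies $\Omega(\tau)\le T$, and $\tau T=\max_i\Phi_i(b)$. Fix one model and compute its bandwidths at $\tau$. We show that $\alpha(Z)\le\kappa_0\tau T$ with probability at least $1-2e^{-s}$. A union bound over the models and Proposition 5.4 then give the theorem.

**Step 1: assigning coordinates to levels.** Let $\bar\Omega_j=\max\{\Omega_j,T/d\}$. Then $\bar\Omega_j\le T$ and $\sum_j\bar\Omega_j\le2T$.

Discard coordinate $j$, estimating its derivative by zero, if $\theta_j=0$ or $\bar\Omega_j\le T/n$. In the latter case, (4) bounds its prior variance by $\tau\Omega_j+S\Omega_j^2\le2\tau\Omega_j$. The discarded coordinates therefore contribute at most $2\tau T$.

For each retained $j$, let $p_j$ be the power of two with $p_jT/2<\bar\Omega_j\le p_jT$. Then

$$p_j\in\mathcal P,\qquad\sum_jp_j\le4,\qquad\theta_jh_{p_j}\le r_j/\sqrt L. \tag{7}$$

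**Step 2: controlling the other coordinates.** Call a pair $(l,p)$ *heavy* if $\bar\Omega_l>pT/2$, and *light* otherwise. Call it *active* in a query if $\zeta_{l,p}\ne0$.

The activation probabilities of all heavy pairs sum to at most $\sum_l2\bar\Omega_l/T\le4$, and each is at most $1/2$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, any collection of heavy pairs is entirely inactive with probability at least $2^{-8}$.

Consider a query with group $G$, and a retained $j$ with $p_j\in G$. Let $z'$ be the sum of $h_p\zeta_{l,p}e_l$ over the light pairs with $p\in G$. We claim that

$$\mathbb E\|Az'\|^2=\frac1{2T^2L}\sum_{\substack{(l,p)\text{ light}\\ p\in G}}\frac{\theta_l^2}p\ \le\ \frac{r_j^2}L. \tag{8}$$

*Separate mode.* Here $p=p_j$. A light pair has $T/d\le\bar\Omega_l<\bar\Omega_j$, so $\Omega_l<\Omega_j$. By (5), the sum in (8) is at most $r_j^2\Omega_jT/p_j\le r_j^2T^2$.

*Superposed mode.* The kernel is RBF with variance $S$, so $r_j\ge1$ and $\Omega_l=\min\{\theta_l,\,n\theta_l^2/T\}$.

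- If $\theta_l\ge T/n$, light pairs have $p\ge2\theta_l/T$. They contribute at most $T\theta_l=T\Omega_l$.
- If $\theta_l<T/n$, all levels have $p\ge1/n$. They contribute at most $2n\theta_l^2=2T\Omega_l$.

The sum is thus at most $2T^2$, and (8) holds in both modes.

**Step 3: an estimator from one round.** For the query whose group contains $p_j$, let $\mathcal V_j$ be the event that $(j,p_j)$ is the only active heavy pair and that $\|Az'\|^2\le2\,\mathbb E\|Az'\|^2$. Heavy and light pairs are independent. So Step 2 and Markov's inequality give

$$w_j:=\Pr(\mathcal V_j)\ge2^{-10}p_j.$$

For a given query, the events $\mathcal V_j$ are disjoint. Assign to the query the vector

$$W=\sum_{j:\,p_j\in G}\mathbf 1_{\mathcal V_j}\,\frac{\zeta_{j,p_j}\sin t}{w_jh_{p_j}}\,e_j.$$

Sum over the $|\mathcal G|$ queries of one round to define

$$X=\sum W\,g(\text{query}),\qquad Y=\sum\|W\|^2.$$

We regard $X$ as a random element of the Hilbert space of square-integrable $\mathbb R^d$-valued linear functionals of $g$. Its randomness is that of the batch. Different queries in a round involve different coordinates of $W$, so $\|X\|^2\le SY$. By (7),

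$$Y\le2^{20}|\mathcal G|T^2L,\qquad\mathbb EY=\sum_j\frac1{w_jh_{p_j}^2}\le2^{12}T^2L. \tag{9}$$

Conditionally on $\mathcal V_j$, the query is $t(\epsilon h_{p_j}e_j+z')$, where $\epsilon=\zeta_{j,p_j}$ is a uniform sign independent of $(t,z')$. By (7) and (8), Lemma A.2 applies, and the $j$th component of $\mathbb EX$ is $D_j$. Together with Step 1, this gives

$$\|\mathbb EX-\nabla g(0)\|^2\le2\tau T+\sum_j\beta_j\le C\tau T,$$

where $C$ is replaced by $C_\nu$ in case (b).

**Step 4: combining the rounds.** Apply Lemma A.3 to the $M$ copies $X_\ell$, using (9) and $M\ge|\mathcal G|s^2$. With probability at least $1-e^{-s}$, there are weights $a_\ell\in[0,2/M]$ such that

$$\Big\|\sum_\ell a_\ell X_\ell-\mathbb EX\Big\|^2\le\frac{CST^2L}M.$$

These weights depend on the batch and the kernel, but not on the observed values. They therefore define a linear estimator of $\nabla g(0)$.

The observation noise adds $\sum_\ell a_\ell^2Y_\ell\le4M^{-2}\sum_\ell Y_\ell$ to its error. For a variable $U\in[0,1]$ we have $\mathbb Ee^U\le e^{2\mathbb EU}$. Hence, with probability at least $1-e^{-s}$,

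$$\sum_\ell Y_\ell\le2M\,\mathbb EY+2^{20}|\mathcal G|T^2Ls.$$

So the noise contributes at most $CT^2L/M$.

Finally, $M\ge Ln$ gives $ST^2L/M\le\tau T$. Adding the three errors proves $\alpha(Z)\le\kappa_0\tau T$. The bounds on the price follow by taking $\delta=1/2$ and counting the $M|\mathcal G|$ queries. $\square$

*Proof of Corollary 5.6.* Take $\delta=1/2$. For Matérn kernels, use case (b) with $b=\lfloor c_SN/\log(2d)\rfloor$. For RBF kernels, use case (c) with $b=\lfloor c_SN/\log(eN)\rfloor$. The stated conditions ensure that $b\ge1$ and $M|\mathcal G|\le N$. Now apply the bounds on $\Phi$ in Proposition 5.4. $\square$

### A.4 Proof of Theorem 5.8

By repeating kernels, we may assume $m=m_0$. Then $2^m-1\le d$ and $m2^m\le b\le N$. Constants in this proof depend on $\nu$ and $S$.

Choose disjoint coordinate blocks $B_1,\dots,B_m$ with $|B_a|=2^{m-a}$. For model $i$, let $\rho_i=2^{-i/(2\nu)}$ and set

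$$\theta_j^{(i)}=2^a\rho_i\quad\text{for }j\in B_a\text{ with }a\le i,\qquad\theta_j^{(i)}=0\quad\text{otherwise}.$$

**Dedicated batches.** Since $q/(2\nu)=q-1$,

$$\|\theta^{(i)}\|_q^q=2^m\sum_{a\le i}2^{(q-1)(a-i)}\le C2^m.$$

Proposition 5.4 therefore gives

$$\max_iE_i(b)\le C\,2^m(2^m/b)^\gamma. \tag{10}$$

**A common batch.** Let $Z$ have $N$ points, and define $\epsilon\in(0,1]$ by $\epsilon^{2\nu}=m2^m/N$. For a point $z$, put

$$u_a=4^a\|z_{B_a}\|^2/\epsilon^2,\qquad U_i=\sum_{a\le i}u_a.$$

The construction ensures that $\|A_iz\|^2/(\epsilon\rho_i)^2=U_i$. Since $ue^{-u}\le1-e^{-u}$,

$$\sum_{i=1}^mu_ie^{-U_i}\le\sum_{i=1}^m\big(e^{-U_{i-1}}-e^{-U_i}\big)\le1.$$

Thus each point supplies at most one unit of information to all the models together. Some model $i$ has $\sum_{z\in Z}u_ie^{-U_i}\le N/m$.

Apply Lemma A.1 to this model with $r=\epsilon\rho_i\le1$. For $j\in B_i$, the lower bound on $R$ gives

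$$\frac1{\theta_j^2R(r)}\le C\,2^{-i}\epsilon^{2-2\nu}.$$

Summing over $B_i$ and using Cauchy–Schwarz,

$$\alpha_i(Z)\ge\frac{|B_i|^2}{C|B_i|2^{-i}\epsilon^{2-2\nu}+4^{-i}\epsilon^2N/m}=\frac{2^m\epsilon^{2\nu-2}}{C+1}=c\,2^m\Big(\frac{m2^m}N\Big)^\gamma.$$

Comparison with (10) proves the inequality. It implies $P_\kappa(b)\ge c\,\kappa^{-1/\gamma}m_0$. The matching upper bound is the smaller of $m$ and the bound in case (b) of Theorem 5.5. $\square$

### A.5 Proof of Theorem 5.9

We work in $\mathbb R^m$. If $d>m$, extend each $A_i$ by zero.

**Construction.** For each $i\le m$ and each power of two $a\le m$, let $G_{i,a}$ be an independent standard Gaussian matrix with $\ell_a=\lceil16m/a\rceil$ rows and $m$ columns. Define

$$A_i^2=\sum_a\frac{a^2}m\,G_{i,a}^\top G_{i,a}.$$

We use two standard tail bounds.

- An $\ell\times m$ standard Gaussian matrix has least singular value at least $\sqrt\ell-\sqrt m-x$, except with probability $e^{-x^2/2}$ (Davidson & Szarek, 2001).
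- $\Pr\{\chi_\ell^2>5\ell\}\le e^{-\ell}$ (Laurent & Massart, 2000).

For a set $I$ of $a$ models, the matrices $G_{i,a}$ with $i\in I$ have at least $16m$ rows in total. Take $x=2\sqrt m$ in the first bound, and apply a union bound. Except with probability $2^me^{-2m}+m^2e^{-16m}<1$, the following hold for every power of two $a\le m$, every $I$ with $|I|=a$, and every $i$:

$$\sum_{i'\in I}A_{i'}^2\succeq a^2I_m,\qquad\|G_{i,a}\|_F^2\le5\ell_am. \tag{11}$$

Fix such a realization.

**Dedicated batches.** The trace of $A_i$ is the nuclear norm of the matrix obtained by stacking the blocks $(a/\sqrt m)\,G_{i,a}$. Hence

$$\operatorname{tr}A_i\le\sum_a\frac a{\sqrt m}\sqrt{\ell_a}\,\|G_{i,a}\|_F\le\sqrt5\sum_aa\ell_a\le Cm\log m.$$

Proposition 5.4 gives

$$\max_iE_i(b)\le C_S\,\frac{m^2\log^2m\,\log b}b. \tag{12}$$

**A common batch.** Fix $z$, and sort the numbers $\|A_iz\|^2$ in increasing order. By (11), the $a$th is at least $a\|z\|^2$ whenever $a$ is a power of two. For every $a\le m$, the $a$th is therefore at least $a\|z\|^2/2$. It follows that

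$$\sum_i\|z\|^2e^{-\|A_iz\|^2}\le\sum_{a\ge1}\|z\|^2e^{-a\|z\|^2/2}\le2.$$

So for any batch of size $N$, some model $i$ has $\sum_{z\in Z}\|z\|^2e^{-\|A_iz\|^2}\le2N/m$.

Taking $a=1$ in (11) shows that $A_i\succeq I_m$. Apply Lemma A.1 in the eigenbasis of $A_i$ with $r=1$, where $R(1)=S\ge1$. By Cauchy–Schwarz and $N\ge m^2$,

$$\alpha_i(Z)\ge\frac{m^2}{m+2N/m}\ge\frac{m^3}{3N}.$$

Comparison with (12) completes the proof. $\square$
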